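# Correlated Rounding of Uniform Matroids with Stretch 5/2 for Bases and 4 for Independent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In correlated randomized dependent rounding, several points of a polytope are rounded together. Marginals must be preserved, and expected $\ell_1$ distances should grow by only a small factor, called the stretch. For uniform matroids on $k$ elements, Chen, Di Castro, Karnin, Lewin-Eytan, Naor and Schwartz obtained stretch $O(\log k)$. The best published bounds are now 6 for bases and 12 for independent sets. We give an algorithm with stretch $5/2$ for bases and 4 for independent sets, even when the ranks differ. No algorithm achieves a constant below 2. Our algorithm preserves marginals exactly, takes time linear in the number of nonzero coordinates, and is at least as good as independent rounding on every submodular function. It also gives a 4-approximation for metric multi-labeling.

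**Keywords and phrases** dependent rounding, correlated sampling, uniform matroids, metric labeling

## 1 Introduction

A dependent rounding algorithm turns a fractional point of a polytope into a random integral point with the same expectation. Chen et al. [8] asked for more: many points should be rounded at once, and any two outputs should have expected $\ell_1$ distance at most $\alpha$ times that of the inputs. We call $\alpha$ the *stretch*. Their motivation was *metric multi-labeling* (MML), where each object receives a bounded number of labels and similar objects pay for every label on which they disagree.

The main theorem of [8] gives stretch $O(\log k)$ for uniform matroids of arbitrary ranks on a ground set of size $k$. Naor et al. [11] reduced this to $O(\log b)$, where $b$ is the largest rank. Anari, Haqi and Ma [1] obtained stretch 6 for bases and 12 for independent sets, assuming a covariance inequality that Cesari and Colomboni [7] then proved. A constant below 2 is impossible already for bases of rank one [2].

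Our main result is the following.

▶ **Theorem 1.** *For every finite set $K$ there is a random map $S:[0,1]^K\to 2^K$ such that for all $\mathbf y,\mathbf y'\in[0,1]^K$:*

1. $\lfloor\|\mathbf y\|_1\rfloor\le |S(\mathbf y)|\le\lceil\|\mathbf y\|_1\rceil$.
2. $\Pr[i\in S(\mathbf y)]=y_i$ *for every $i\in K$.*
3. $\mathbb E\,|S(\mathbf y)\triangle S(\mathbf y')|\le \frac52\|\mathbf y-\mathbf y'\|_1+\frac32\big|\|\mathbf y\|_1-\|\mathbf y'\|_1\big|$.
4. $\mathbb E f(S(\mathbf y))\ge \mathbb E f(X)$ *for every submodular $f:2^K\to\mathbb R$, where $X$ contains each $i$ independently with probability $y_i$.*

*Given the random seed, $S(\mathbf y)$ can be computed in time $O(1+|\mathrm{supp}(\mathbf y)|)$.*

Throughout, algorithms use unit-cost real arithmetic and have access to uniform and exponential variates. Taking $\mathbf z^u=\mathbf 1_{S(\mathbf y^u)}$ gives the following strengthening of Theorem 1 of [8].

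▶ **Corollary 2.** *Let $\mathbf y^1,\dots,\mathbf y^n$ lie in the independence polytopes of uniform matroids $M_1,\dots,M_n$ on $K$. In linear time one can sample characteristic vectors $\mathbf z^u$ of independent sets of $M_u$ such that $\mathbb E\mathbf z^u=\mathbf y^u$ and*
$$\mathbb E\|\mathbf z^u-\mathbf z^v\|_1\le 4\|\mathbf y^u-\mathbf y^v\|_1\qquad\text{for all }u,v.$$
*The factor is $5/2$ whenever $\|\mathbf y^u\|_1=\|\mathbf y^v\|_1$, and in particular on a base polytope.*

▶ **Theorem 3.** *MML has a randomized 4-approximation that respects all bounds on the number of labels.*

We do not know whether stretch 2 can be attained for bases of every rank.

We next describe the approach. Independent rounding with common thresholds has stretch 1, but its output may have the wrong size. If the set is too large, we let its elements leave according to exponential clocks. We continue *past* the target size and stop at a rate equal to the current deficit. The elements that left form a *window*, and we restore a uniformly random part of the window to reach the target size. A set that is too small is treated symmetrically. The two repairs are time reversals of each other, so their biases cancel exactly.

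To bound the stretch we raise one coordinate continuously. The element itself enters the output at rate at most 1. Other elements can enter for two reasons: the element joins the initial set, or its clock moves. We bound both effects through one probability measure on repairs and show that their total rate is at most $1/4$. Each entry changes two coordinates of the output, which gives $5/2$.

Several ingredients come from earlier work. The algorithm of [8] runs Srinivasan's rounding [16] with shared randomness, while that of [1] samples a maximum-entropy distribution sequentially. We use neither algorithm, but we follow [8] in analyzing one coordinate at a time, and [1] in absorbing slack with a dummy coordinate. For rank one, stretch 2 is due to Kleinberg and Tardos [10]. Shared exponential clocks and shared random priorities appear in [6] and [5].

In survey sampling, common thresholds go back to [4], and order sampling [12, 14] obtains a fixed size at the price of approximate marginals. Exact designs built from uniform subsets appear in [9], and the identity in Observation 4 underlies Sampford's design [15]. Our stopping rule is the direction-switching rule of lifted Markov chains and zig-zag processes [17, 3, 13], although we run only until the first switch. Pairing surpluses with deficits is a form of the classical decomposition of a mean-zero law into two-point laws.

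## 2 Preliminaries

Let $k=|K|$. For an integer $b$, let $\Delta_b=\{\mathbf x\in[0,1]^K:\sum_i x_i=b\}$. We write $\bar x_i=1-x_i$, $x(T)=\sum_{i\in T}x_i$, $t^+=\max\{t,0\}$, and
$$\mu(T)=\prod_{i\in T}x_i\prod_{i\notin T}\bar x_i .$$

We use the following standard facts about exponential clocks.

- Stopping a process when the integral of a rate reaches an independent $\mathrm{Exp}(1)$ variable is the same as killing it at that rate.
- Given the sequence of transitions of a finite continuous-time Markov chain, the holding times are independent exponentials. Their rates are the total exit rates of the states visited.
- Clocks that have not yet rung have fresh, independent residual times.

For $\mathbf x\in\Delta_b$ we have $\bar x(T)-x(K\setminus T)=|T|-b$. This gives the next observation.

▶ **Observation 4.** *For $\mathbf x\in\Delta_b$ and $T\subseteq K$,*
$$D(T):=\bar x(T)+(b-|T|)^+=x(K\setminus T)+(|T|-b)^+ .$$

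## 3 Correlated Rounding by Reversible Repair

The random seed consists of independent variables $U_i,H_i\sim \mathrm{Unif}(0,1)$ and $E_i\sim\mathrm{Exp}(1)$ for $i\in K$, together with an independent $\Theta\sim\mathrm{Exp}(1)$. All points are rounded with the same seed. We call $H_i$ the *priority* of $i$.

The building block reduces a set $X$ with $|X|>b$ to size $b$.

**Algorithm 1** Trim$(X,b,\boldsymbol\lambda)$

1. For $i\in X$, set the clock $C_i=E_i/\lambda_i$, with $C_i=\infty$ if $\lambda_i=0$. Let $T(t)=\{i\in X:C_i>t\}$.
2. Let $\tau$ be the first time at which $\int_0^\tau (b-|T(t)|)^+\,dt=\Theta$.
3. Let $W=X\setminus T(\tau)$ be the *window*.
4. Delete from $X$ the $|X|-b$ elements of $W$ with the smallest priorities, and return the result.

**Algorithm 2** Fixed-size rounding $A_b(\mathbf x)$

1. Let $X=\{i:U_i<x_i\}$.
2. If $|X|=b$, return $X$.
3. If $|X|>b$, return Trim$(X,b,\bar{\mathbf x})$. This is a *downward run*.
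4. If $|X|<b$, return $K\setminus{}$Trim$(K\setminus X,k-b,\mathbf x)$. This is an *upward run*.

The algorithm is well defined on $\Delta_b$. In a downward run fewer than $b$ coordinates equal 1, so $|T(t)|$ eventually falls below $b$. Hence $\tau$ is finite and $|W|>|X|-b$. Upward runs are symmetric. For $0<b<k$ the algorithm is also well defined on all of $(0,1)^K$. It always returns exactly $b$ elements.

We will use two elementary properties.

*Complementation.* Replacing $(\mathbf x,b,(U_i))$ by $(\bar{\mathbf x},k-b,(1-U_i))$ almost surely complements the output.

*Continuity.* For each fixed $\mathbf x$, almost surely $A_b$ is constant near $\mathbf x$. Indeed, almost surely $U_i\ne x_i$ and $C_i\neq\tau$ for all $i$, and for fixed $X$ the clocks and $\tau$ vary continuously with $\mathbf x$.

By continuity, it suffices to prove the lemmas below for $0<b<k$ and points with all coordinates in $(0,1)$. The cases $b=0$ and $b=k$ are trivial.

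We first study a single point $\mathbf x\in\Delta_b\cap(0,1)^K$. A *crossing* is a sequence $\pi=(T_0\supset T_1\supset\dots\supset T_w)$ in which each step removes one element and $|T_0|>b>|T_w|$. Its *surplus*, *deficit* and *window* are
$$z=|T_0|-b,\qquad j=b-|T_w|,\qquad W=T_0\setminus T_w,$$
so $w=z+j$. In sums over crossings these symbols refer to the crossing being summed. The *weight* of $\pi$ is
$$\Gamma(\pi)=\frac{\mu(T_0)\prod_{i\in W}\bar x_i}{\prod_{t=0}^wD(T_t)}=\frac{\mu(T_w)\prod_{i\in W}x_i}{\prod_{t=0}^wD(T_t)} .$$
A downward run *follows* $\pi$ if it visits $T_0,\dots,T_w$ and then stops. We view an upward run as adding elements to $X$. It follows $\pi$ if it visits $T_w,\dots,T_0$ and then stops.

▶ **Lemma 5.** *Algorithm 2 follows $\pi$ downward with probability $j\,\Gamma(\pi)$ and upward with probability $z\,\Gamma(\pi)$. In either case, its output is $T_w$ together with a uniformly random $j$-subset of $W$.*

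**Proof.** In state $T$, a downward run removes $i\in T$ at rate $\bar x_i$ and stops at rate $(b-|T|)^+$. An upward run adds $i\notin T$ at rate $x_i$ and stops at rate $(|T|-b)^+$. By Observation 4, the total rate is $D(T)$ in both cases. Multiplying the probability of the initial set by the transition probabilities gives the two formulas. The last claim holds because the priorities are independent of the crossing. ◀

▶ **Lemma 6.** *For $\mathbf x\in\Delta_b$, the set $A_b(\mathbf x)$ has marginals $\mathbf x$, and $\mathbb Ef(A_b(\mathbf x))\ge\mathbb Ef(X)$ for every submodular $f$.*

**Proof.** If $|X|=b$, the output is $X$. Otherwise, condition on the crossing but not on its direction. By Lemma 5, $X=T_0$ with probability $j/w$ and $X=T_w$ with probability $z/w$.

Let $g(m)$ be the expected value of $f$ on $T_w$ together with a uniform $m$-subset of $W$. Submodularity makes $g(m+1)-g(m)$ nonincreasing, so
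$$g(j)\ge \tfrac jw\, g(w)+\tfrac zw\, g(0).$$
This proves the inequality. Applying it to $f(T)=\pm\mathbf 1_{\{i\in T\}}$ gives the marginals. ◀

We now turn to several points. The next lemma is proved in Section 4.

▶ **Lemma 7.** *For $\mathbf x,\mathbf x'\in\Delta_b$ we have $\mathbb E|A_b(\mathbf x)\triangle A_b(\mathbf x')|\le\frac52\|\mathbf x-\mathbf x'\|_1$.*

**Proof (of Theorem 1).** Let $s=\|\mathbf y\|_1$ and $b=\lceil s\rceil$. Add a dummy element of value $b-s$, run Algorithm 2, and discard the dummy. Call the result $S(\mathbf y)$. Property 1 is immediate, and properties 2 and 4 follow from Lemma 6.

If $s$ is an integer, a dummy of value 0 with target $s$ and a dummy of value 1 with target $s+1$ give the same subset of $K$. So we may use the target $b$ on the whole closed slab $b-1\le s\le b$.

Suppose that $\mathbf y,\mathbf y'$ lie in one slab and have sums $s,s'$. By Lemma 6, the two runs disagree on the dummy with probability at least $|s-s'|$. Lemma 7 therefore gives
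$$\mathbb E|S(\mathbf y)\triangle S(\mathbf y')|\le\tfrac52\big(\|\mathbf y-\mathbf y'\|_1+|s-s'|\big)-|s-s'| .$$
This is property 3. For general points, cut the segment between them at the boundaries of the slabs. Both terms of the bound add up along the segment.

It remains to bound the running time. Zero coordinates can be ignored. In a call to Trim with surplus $z$, let $C_{(1)}<C_{(2)}<\cdots$ be the finite clocks. Then $\tau$ solves
$$\sum_{m>z}(\tau-C_{(m)})^+=\Theta .$$
Set aside the $z$ smallest clocks by linear-time selection. Evaluating the left side at the median of the undecided clocks places half of them on a known side of $\tau$. Of those placed below $\tau$, only the number and the sum are needed later. Repeating this finds $\tau$ and $W$ in linear total time. One more selection, on the priorities, produces the output. ◀

## 4 Bounding the Stretch

Fix $0<b<k$ and an element $a$. For now $\mathbf x$ is any point of $(0,1)^K$. Put
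$$p=x_a,\qquad q=1-p,\qquad Y=X\setminus\{a\}.$$
The *in-run* and the *out-run* are the executions of Algorithm 2 with $X$ replaced by $Y\cup\{a\}$ and by $Y$. Their outputs $A^{\rm in}$ and $A^{\rm out}$ do not depend on $U_a$. The true output is $A^{\rm in}$ if $U_a<p$ and $A^{\rm out}$ otherwise.

Let $\mathcal E$ be the event $|Y|\ge b$. On $\mathcal E$, the out-run does not depend on $p$. The in-run is then a downward run with surplus $z^{\rm in}=|Y|+1-b$, and it depends on $p$ only through $C_a=E_a/q$. Let $W^{\rm in}$ be its window, and let $M=|W^{\rm in}\setminus\{a\}|$. Define
$$h(m)=\frac{m}{(m+1)(m+2)},\qquad r=\Pr[\mathcal E,\ a\notin A^{\rm in}],\qquad F=\mathbb E\big[\mathbf 1_{\mathcal E}\,|A^{\rm in}\setminus (A^{\rm out}\cup\{a\})|\big],$$
$$J=-\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{m\ge z^{\rm in}}z^{\rm in}h(m)\,\partial_q\Pr[M\ge m+1\mid Y]\Big],$$
where derivatives keep the other coordinates and $b$ fixed. Thus $F$ counts the other elements that enter when $a$ joins $X$. We will see that $J$ counts those that enter when the clock of $a$ moves.

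A tilde denotes the same quantity for the complementary instance $(\bar{\mathbf x},k-b)$. Complementation exchanges $p$ with $q$, and $\mathcal E$ with its complement. Set
$$\rho_a(\mathbf x)=\big(1-r-\tilde r+p\,\partial_qr+q\,\partial_p\tilde r\big)+\big(pJ+q\tilde J\big)+\big(F+\tilde F\big).\tag{1}$$

▶ **Lemma 8.** *The function $\rho_a$ is continuous on $(0,1)^K$. If $\mathbf x,\mathbf x'\in(0,1)^K$ differ only in coordinate $a$, then $\mathbb E|A_b(\mathbf x)\triangle A_b(\mathbf x')|$ is at most twice the integral of $\rho_a$ over the segment between them. Moreover, $q\,\partial_qr\le r$.*

**Proof.** The probabilities $r$ and $\Pr[M\ge m+1\mid Y]$ are finite linear combinations of products of transition probabilities, with polynomial coefficients. Hence they are smooth. The function $F$ is continuous because the outputs are almost surely locally constant. So $\rho_a$ is continuous.

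Fix the seed, increase $p$, and count the entries of elements into the output. The output has constant size, so the symmetric difference is at most twice this count. We compute the density, with respect to $p$, of the expected count on $\mathcal E$.

When $p$ passes $U_a$, the output changes from $A^{\rm out}$ to $A^{\rm in}$. This contributes $\Pr[\mathcal E]-r+F$.

Next consider how $A^{\rm in}$ changes as $C_a$ increases. The stopping time increases continuously, so elements of $Y$ join the window one at a time. This lasts until $C_a$ passes the time at which the run would stop if $C_a$ were infinite. At that point $a$ leaves the window, and nothing changes afterwards.

The deleted elements are the $z^{\rm in}$ elements of smallest priority in the window. Therefore $a$ is deleted exactly when $C_a$ is below some threshold $\zeta\in[0,\infty]$ that depends on neither $E_a$ nor $q$. Setting $\zeta=0$ outside $\mathcal E$, we get $r=\mathbb E[1-e^{-q\zeta}]$. This is concave and nonnegative for $q>0$, so $q\,\partial_qr\le r$. Entries of $a$ into $A^{\rm in}$ have density $\partial_qr$.

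An element other than $a$ can enter $A^{\rm in}$ only when $M$ increases, say from $m\ge z^{\rm in}$ to $m+1$. Given $Y$, this increase has density $-\partial_q\Pr[M\ge m+1\mid Y]$, and it is independent of the priorities. The newcomer is deleted with probability $z^{\rm in}/(m+2)$. In that case it releases a uniformly random one of the $m+1$ earlier window elements, and this is not $a$ with probability $m/(m+1)$. These entries therefore have density $J$.

Changes of $A^{\rm in}$ affect the true output only if $U_a<p$. The total density on $\mathcal E$ is thus
$$\Pr[\mathcal E]-r+F+p\,\partial_qr+pJ .$$
Complementing the outputs and reversing the direction of $p$ preserves the number of entries. Adding the corresponding expression for the complementary instance gives (1). ◀

In the next two lemmas, $\mathbf x\in\Delta_b\cap(0,1)^K$. The first bounds the effect of moving the clock of $a$.

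▶ **Lemma 9.** $\displaystyle pJ\le\frac1q\sum_{\pi:\,a\in W}zj\,\Gamma(\pi)\,h(w-1)$.

**Proof.** Condition on $Y$ with $|Y|\ge b$. We claim that for $z^{\rm in}\le m<|Y|$,
$$-q\,\partial_q\Pr[M\ge m+1]\le\Pr[M=m,\ a\in W^{\rm in}].\tag{2}$$

Let $M(c)$ be the value of $M$ when $C_a=c$, with $M(\infty)=|Y|$ if that run never stops. It is nondecreasing in $c$, and $M(C_a)=M(\infty)$ if $a\notin W^{\rm in}$. Let $C'$ be an independent copy of $C_a$. The function
$$-q\,\partial_q(qe^{-qc})=q^2ce^{-qc}-qe^{-qc}$$
is the density of $C_a+C'$ minus that of $C_a$. So the left side of (2) equals $\Pr[M(C_a+C')\ge m+1]-\Pr[M\ge m+1]$, which is at most
$$\Pr[M(\infty)\ge m+1,\ a\in W^{\rm in}]-\Pr[M\ge m+1,\ a\in W^{\rm in}].$$
It thus suffices to show that, given $a\in W^{\rm in}$, the event $M(\infty)\ge m+1$ is no more likely than $M\ge m$.

Condition on $C_a$, on the clocks that ring before it, and on the run not having stopped by then. Suppose that $m_0$ clocks of $Y$ have rung. If $m_0\ge m$, then $M\ge m$ with certainty.

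Otherwise, condition also on the order of the remaining clocks of $Y$. Let $Q_i$ be their total rate once $i$ clocks of $Y$ have rung. Since $Q_i$ decreases with $i$, the conditional probabilities satisfy
$$\Pr[M(\infty)\ge m+1]=\prod_{i=m_0}^{m}\frac{Q_i}{Q_i+(i-z^{\rm in})^+}\le\prod_{i=m_0}^{m-1}\frac{Q_i}{Q_i+(i+1-z^{\rm in})^+}=\Pr[M\ge m].$$
For the inequality, drop the first factor and shift the index. This proves (2).

Summing (2) and averaging over $Y$ gives
$$qJ\le\mathbb E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\{a\in W^{\rm in}\}}z^{\rm in}h(M)\big].$$
By Lemma 5, the in-run follows a crossing with $a\in W$ downward with probability $j\,\Gamma(\pi)/p$. In that case $z^{\rm in}=z$ and $M=w-1$. ◀

The second lemma bounds the effect of adding $a$ to the initial set.

▶ **Lemma 10.** $\displaystyle F\le\frac{3}{20q}\sum_{\pi:\,a\notin T_0}z\,\Gamma(\pi)$.

**Proof.** If $|Y|=b$, then $A^{\rm out}=Y$ and there is no contribution to $F$. If $|Y|>b$, the out-run follows a crossing $\pi$ with $a\notin T_0$ downward. Each such crossing has probability $j\,\Gamma(\pi)/q$. Condition on $\pi$. It suffices to prove
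$$\mathbb E|A^{\rm in}\setminus(A^{\rm out}\cup\{a\})|\le\frac{3z}{20j}.\tag{3}$$

*Reduction to the growth of the window.* The stopping rate of the in-run never exceeds that of the out-run, so $W^{\rm in}\supseteq W$. Let $d=|W^{\rm in}\setminus W|$, and suppose that the in-run deletes $R$ of these $d$ elements. From $W$, the out-run deletes the $z$ elements of smallest priority, and the in-run deletes the $z+1-R$ of smallest priority. The set in (3) therefore has size $(R-1)^+\le\binom R2$.

Put $N=j+d-1$. For $d\ge2$, averaging over the priorities gives
$$\mathbb E\Big[\binom R2\,\Big|\,d\Big]=\binom d2\frac{z(z+1)}{(z+1+N)(z+N)}\le\frac{z\binom d2}{4N-2}.$$
The inequality holds because
$$(z+1+N)(z+N)-(z+1)(4N-2)=(z+1-N)(z+2-N)\ge0$$
for integers $z,N$. Define $c(0)=0$ and $c(d)=\binom d2/(4N-2)$ for $d\ge1$. Then (3) follows once we show
$$\mathbb E\,c(d)\le\frac3{20j}.\tag{4}$$
We will use the identity
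$$c(d+1)-c(d)=\frac{d(2N-d)}{2(4N^2-1)}\qquad(d\ge1).\tag{5}$$

*How the window grows.* Let $t_0$ be the time at which the out-run reaches size $b-1$, and let $\tau$ be its stopping time. The two stopping rates differ by one during $[t_0,C_a)$ and agree at all other times. If $C_a\le t_0$, the runs stop together, so $d=1$ and $c(d)=0$. We may therefore condition on $C_a>t_0$.

Now $C=C_a-t_0$ is $\mathrm{Exp}(q)$ and is independent of $G=\tau-t_0$. The variable $G$ is a sum of $j$ independent exponential *phases*, with rates $\lambda_u=D(T_{z+u})$ for $u=1,\dots,j$. Put $Q=\bar x(T_w)$ and $P=Q+q$. The two expressions in Observation 4 show that
$$\lambda_1\le\dots\le\lambda_j\qquad\text{and}\qquad\lambda_u\ge Q+u .$$

Let $B=\min\{C,G\}$ and $I=\mathbf 1_{\{C\le G\}}$. At time $\tau$, the integral of the in-run is short of $\Theta$ by exactly $B$. We call $B$ the *budget*.

From time $\tau$ on, count the elements of $(Y\cup\{a\})\setminus W$ whose clocks have rung. The count starts at $I$ and increases at rate at most $P$. Given $I$, its evolution is independent of $B$. While the count is $i$, the budget is spent at speed $j-1+i$. The variable $d$ is the count when the budget runs out.

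*The case $j=1$.* Here $B$ is exponential with rate $\lambda_1+q\ge P$, and it is independent of $I$. At count $i\ge1$ the budget runs out at rate at least $iP$, while the count increases at rate at most $P$. Hence $\Pr[d\ge i]\le1/i!$. By (5), every increment of $c$ is at most $1/6$. So $\mathbb E\,c(d)\le(e-2)/6<3/20$.

*The case $j\ge2$.* Measure time by the budget spent, and let $\delta(s)$ be the count at time $s$. Then $\delta(0)=I$ and $d=\delta(B)$, and $\delta$ increases at rate at most $P/(j-1+\delta)$. Since $c(I)=0$,
$$\mathbb E\,c(d)\le P\,\mathbb E\int_0^B\omega(\delta(s))\,ds,\qquad\text{where }\ \omega(i)=\frac{c(i+1)-c(i)}{j-1+i}.\tag{6}$$
Note that $\omega(0)=0$ and $\omega(1)=1/(2j(2j+1))$. Let $\eta=(j-3)^+/(j+1)$, which lies in $[0,1)$. We prove three estimates:
$$\omega(i+1)\le\omega(1)(1+\eta i)\qquad\text{for all }i\ge0,\tag{7}$$
$$P\,\mathbb E\int_0^B\mathbf 1_{\{\delta(s)\ge1\}}\,ds\le\frac{j+1}2,\tag{8}$$
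$$P\,\mathbb E\int_0^B\delta(s)\,ds\le\frac{j(j+1)}{2(j-1)}.\tag{9}$$

*Proof of (7).* Let $i\ge1$. By (5) and the inequality $\frac{2j+i-1}{2j+2i-1}\le\frac{2j}{2j+1}$,
$$\frac{\omega(i+1)}{\omega(1)}\le\frac{2(i+1)j^2}{(j+i)(2j+2i+1)} .$$
So it is enough to check that
$$\psi(i)=\frac{(1+\eta i)(j+i)(2j+2i+1)-2(i+1)j^2}{i}$$
is nonnegative. We have $\psi(1)=5$ for $j=2$, and $\psi(1)=2j-6$ for $j\ge3$. For $i\ge2$,
$$\psi(i)-\psi(1)=(i-1)\big(2-j/i+\eta(4j+2i+3)\big)\ge0,$$
because $j/i\le2$ when $j\le4$, and $\eta\ge1/3$ when $j\ge5$.

*Proof of (8).* Let $L$ be the phase in which $C$ rings, with $L=j$ if $I=0$. Given $(I,L)$, the budget $B$ is a sum of $L$ independent exponentials with rates $\lambda_u+q\ge P$. The probability
$$\Pr[I=1,\ L=u]=\frac q{\lambda_u+q}\prod_{v<u}\frac{\lambda_v}{\lambda_v+q}$$
is nonincreasing in $u$. Hence $P\,\mathbb E[B\mid I=1]\le\mathbb E[L\mid I=1]\le(j+1)/2$.

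Given $I=0$, the variable $PB$ is stochastically at most a sum $V$ of $j$ independent unit exponentials. Independently, $\delta$ stays at zero for a time that is stochastically at least $(j-1)\xi/P$, where $\xi\sim\mathrm{Exp}(1)$. The conditional value of the left side of (8) is therefore at most
$$\mathbb E\big(V-(j-1)\xi\big)^+=j-(j-1)\big(1-\mathbb Ee^{-V/(j-1)}\big)=1+(j-1)\Big(1-\frac1j\Big)^j\le\frac{j+1}2 .$$

*Proof of (9).* Put
$$\Psi=\tfrac12\mathbb EB^2=\int_0^\infty te^{-qt}\Pr[G>t]\,dt .$$
Then $\mathbb E[IB]=q\Psi$. Since $\mathbb E[\delta(s)\mid I,B]\le I+Ps/(j-1)$, the left side of (9) is at most
$$\Psi\cdot\frac{P\,(P+(j-1)q)}{j-1}.\tag{10}$$

The quantity $\Psi$ can only grow if each $\lambda_u$ is lowered to $Q+uq=P+(u-1)q$. With these rates, $\Pr[L\ge u]=P/(P+(u-1)q)$, and the $u$-th summand of $B$ has rate $P+uq$. Expanding $B^2/2$ gives
$$\Psi\le\sum_{u=1}^j\frac{P}{(P+(u-1)q)(P+uq)}\sum_{v=1}^u\frac1{P+vq}\le\sum_{u=1}^j\frac{u}{(P+(u-1)q)(P+uq)} .$$
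The coefficients of $u$ in the last sum decrease, and their total telescopes to $j/(P(P+jq))$. Hence
$$\Psi\le\frac{j(j+1)}{2P(P+jq)} .$$
Substituting this into (10) proves (9).

*Conclusion.* By (7), $\omega(\delta)\le\omega(1)\big((1-\eta)\mathbf 1_{\{\delta\ge1\}}+\eta\delta\big)$. Combining this with (6), (8) and (9),
$$j\,\mathbb E\,c(d)\le\frac{j+1}{4(2j+1)}\Big(1+\frac\eta{j-1}\Big).$$
The right side is at most $3/20$ exactly when $5(j-3)^+\le(j-1)(j-2)$. This holds for $j=2$, and for $j\ge3$ it reads $(j-4)^2+1\ge0$. This proves (4). ◀

We can now combine the estimates.

**Proof (of Lemma 7).** Let $\mathbf x\in\Delta_b\cap(0,1)^K$. We show that $\rho_a(\mathbf x)\le5/4$ by bounding the three brackets in (1).

By Lemma 6, the repair deletes $a$ and adds $a$ with equal probability, that is, $pr=q\tilde r$. Lemma 8 then gives $p\,\partial_qr\le pr/q=\tilde r$, and symmetrically $q\,\partial_p\tilde r\le r$. So the first bracket is at most 1.

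For the other two brackets, we compute the covariance of $|X|$ and $\mathbf 1_{\{a\in X\}}$ using Lemma 5:
$$pq=\mathbb E\big[(|X|-b)\mathbf 1_{\{a\in X\}}\big]=\sum_\pi zj\,\Gamma(\pi)\big(\mathbf 1_{\{a\in T_0\}}-\mathbf 1_{\{a\in T_w\}}\big)=\sum_{\pi:\,a\in W}zj\,\Gamma(\pi).$$
Hence $\nu(\pi)=zj\,\Gamma(\pi)/(pq)$ is a probability distribution on the crossings whose window contains $a$.

Complementing and reversing a crossing preserves its window and weight, and exchanges $z$ with $j$. Lemma 9, applied to both instances, therefore gives
$$pJ+q\tilde J\le\mathbb E_\nu\,h(w-1).$$

The upward runs that start without $a$ have total probability $\sum_{\pi:\,a\notin T_w}z\,\Gamma(\pi)=q\Pr[|Y|<b]$. Subtracting the crossings with $a\in W$, we can rewrite Lemma 10 and its complementary version as
$$F\le\tfrac3{20}\big(\Pr[|Y|<b]-\mathbb E_\nu[p/j]\big),\qquad \tilde F\le\tfrac3{20}\big(\Pr[|Y|\ge b]-\mathbb E_\nu[q/z]\big).$$
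Since $j,z\le w-1$ and $p+q=1$, we obtain
$$\rho_a(\mathbf x)\le1+\frac3{20}+\mathbb E_\nu\Big[h(w-1)-\frac3{20(w-1)}\Big].$$
For every integer $m\ge1$,
$$\frac1{10}+\frac3{20m}-h(m)=\frac{(m-3)(2m^2-5m-2)}{20m(m+1)(m+2)}\ge0 .$$
Thus $\rho_a(\mathbf x)\le1+\frac3{20}+\frac1{10}=\frac54$.

Finally, let $\mathbf x,\mathbf x'\in\Delta_b\cap(0,1)^K$. Divide the segment between them into short pieces, and traverse each piece one coordinate at a time. The resulting path has $\ell_1$ length $\|\mathbf x-\mathbf x'\|_1$, and it converges uniformly to the segment as the pieces shrink. Apply Lemma 8 to each step and sum. Each $\rho_a$ is continuous and at most $5/4$ on the segment, so the limit gives the bound $\frac52\|\mathbf x-\mathbf x'\|_1$. Boundary points follow by continuity. ◀

## 5 A 4-Approximation for MML

An instance of MML [8] has a set of objects, a label set $K$, integer bounds $b_v\ge1$, and similarity weights $s(u,v)\ge0$. Each object $v$ must receive a label set $f(v)$ with $1\le|f(v)|\le b_v$. Its assignment cost is an affine function of $\mathbf 1_{f(v)}$ that is nonnegative on $[0,1]^K$. The goal is to minimize the total assignment cost plus the separation cost $\sum_{u,v}s(u,v)|f(u)\triangle f(v)|$.

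**Proof (of Theorem 3).** We follow the reduction of [8]. Solve the linear relaxation in which $\mathbf 1_{f(v)}$ is replaced by $\mathbf y^v\in[0,1]^K$ with $1\le\|\mathbf y^v\|_1\le b_v$, and symmetric differences are replaced by $\ell_1$ distances. Output $f(v)=S(\mathbf y^v)$.

By property 1 of Theorem 1, this labeling is feasible. By property 2, its expected assignment cost equals the fractional one. By property 3, its expected separation cost is at most four times the fractional one. ◀
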